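# How to Recover without Coverage in Offline Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Imperfect demonstrations can teach an imitator to return to states where it knows what the expert does. Existing tabular guarantees for this idea need more data than there are states. We show that a vanishing fraction of the states can suffice. In any deterministic environment, let $\ell$ be the time the behavior policy needs to run into *some* logged state, and let $\Phi$ be its conductance. We prove that, up to logarithmic factors in time and data, stationary behavior trajectories can be stitched into routes of length $\ell+\sqrt{\ell}/\Phi$ to essentially *every* logged state. No reversibility or coverage is assumed. Consequently, **one** expert demonstration gives an imitation gap of this order, plus the time at which that demonstration first touches the data. On expanders, if the demonstration repeats no state, $m$ random transitions give a gap of $\tilde O(1+|\mathcal S|/m)$. We prove a lower bound that matches both terms. We also show that tabular one-pass selection by resultant states needs data quadratic in $|\mathcal S|$, so iterating the selection is essential.

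## 1 Introduction

Offline imitation learning (IL) asks for a good policy from recorded behavior alone. When expert data are scarce, the agent soon faces a state that no demonstration explains. Yue et al. (2024) proposed a remedy, called ILID: imitate those imperfect behaviors whose *resultant states* are expert states, so that the agent learns to get back. They report large gains from one expert trajectory combined with purely random trajectories.

Their theorem concerns a different regime. It assumes a supply of transitions that each lead directly to the start of a demonstration, and it is informative only when the data contain most initial states. This leaves a basic question: *how much random data does an agent need to find its way back to the expert?*

In this paper, we answer the question for deterministic dynamics. The agent does not need to start at a logged state, because it can move at random until it meets one. The difficulty is to show that a sparse tangle of random trajectories then contains a short directed route to the expert. We prove that it does, for every behavior chain. Our contributions are as follows:

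- We prove a stitching theorem for arbitrary finite Markov chains. Once logged trajectories are dense enough to be found, they are also well connected (Theorem 4.2).
- We show that iterating the rollback step of ILID imitates an arbitrary expert from one demonstration, even when most states are never observed (Theorem 4.4 and Corollary 4.5).
- We show that the resulting rate is optimal up to logarithms, and that a single selection pass cannot attain it (Theorem 5.1 and Proposition 5.2).

## 2 Related Work

Rajaraman et al. (2020) show that behavior cloning has the minimax gap $|\mathcal S|H^2/n_e$ with $n_e$ demonstrations, and that known dynamics reduce it. Chang et al. (2021) learn the dynamics from offline data that cover the expert's state-actions. Li et al. (2023) reweight supplementary data toward the expert distribution. In offline reinforcement learning, Rashidinejad et al. (2021) weaken coverage to that of a single policy. In the tabular case, all these bounds need a sample size at least proportional to $|\mathcal S|$. Returning to the demonstrations (Cideron et al., 2023) and trajectory stitching (Fu et al., 2020; Ren et al., 2026) work well empirically, but we know of no general guarantee for them below coverage.

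Collisions between paths are a classical source of savings, for example in function inversion (Hellman, 1980) and undirected connectivity (Broder et al., 1994). Alon et al. (2023) find short paths in expanders in sublinear time, but they query the graph adaptively. Frieze et al. (2018) and Chen and Wang (2026) prove that random walk traces on random and pseudorandom graphs expand, for walks long enough to cover the graph.

The closest probabilistic result is due to Hernández-Torres et al. (2023). For random interlacements of small density $u$ on $\mathbb Z^d$, $d\ge5$, they show that undirected distances are stretched by about $u^{-1/2}$; see also Hernández-Torres et al. (2026). Their proof uses the geometry of the lattice. We lose logarithmic factors, but we obtain a square-root law for every chain and for paths that respect the direction of time.

Our proof borrows two tools. One is the weighting of intersections developed by Fitzsimmons and Salisbury (1989) and Salisbury (1996), in the form given by Lyons et al. (2003). The other is the cut-counting approach to graph sampling (Karger and Stein, 1996; Karger, 1999). The conductance bound in Proposition 4.3 is a nonreversible version of a result of Kwok and Lau (2014).

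## 3 Background and Challenge

**Episodic Markov decision process.** An MDP $\langle\mathcal S,\mathcal A,T,R,H,\mu\rangle$ has finite state and action spaces, a deterministic transition map $T:\mathcal S\times\mathcal A\to\mathcal S$, rewards $R:\mathcal S\times\mathcal A\to[0,1]$, horizon $H$, and initial distribution $\mu$. We write $S\doteq|\mathcal S|\ge2$, and $V^\pi$ for the expected return of a policy $\pi$. Policies may use memory.

**Offline imitation learning.** The learner knows neither $T$ nor $R$. It receives one trajectory $(s^e_1,a^e_1,\dots,s^e_H,a^e_H)$ of an arbitrary expert $\pi_e$, started from $\mu$. It also receives a dataset $\mathcal D_b$ of $n_b$ independent trajectories $(s_{i,h},a_{i,h})_{h\le H}$ of a stationary Markov behavior policy $\pi_b$. We put $m\doteq n_bH$ and call the states and transitions of $\mathcal D_b$ *logged*.

We make two assumptions:

1. The learner can execute $\pi_b$.
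2. The state chain $P$ of $\pi_b$ is irreducible, and the trajectories of $\mathcal D_b$ start from its stationary distribution $\rho$.

The main example is random data. If actions and logged initial states are uniform, and each action permutes the states of a connected environment, then both assumptions hold. Throughout, $X_0,X_1,\dots$ denotes a fresh run of $P$.

**Selection by resultant states.** Given a set $B$ of states, a *rollback* with step $K$ selects every logged state-action pair that precedes a visit to $B$ by at most $K$ steps. With exact state matching, the selection rule of ILID is one rollback from the expert states.

**Challenge.** If $m\ll S$, most states are unlogged, so the model cannot be estimated. Logged transitions can only be replayed forward. The data are also dependent, since $H$ may be far below the mixing time of $P$.

## 4 Offline Imitation Learning by Iterated Rollback

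We first study which states can be connected through the data. We then turn the answer into a policy.

### 4.1 Stitching of Imperfect Behaviors

**Hypothesis 4.1.** If the behavior policy quickly finds some logged state, then a chain of logged behaviors quickly leads to any prescribed logged state.

Two quantities make this precise. The *contact time* $\ell(n)$ is the least $\ell$ with the following property: from every initial state, $(X_0,\dots,X_{\ell-1})$ shares a state with one of $n$ independent behavior trajectories with probability at least $1/2$. The probability is over both the run and the trajectories.

The *$\ell$-step conductance* is
$$
\Phi_\ell\doteq\min_{\emptyset\ne C\subsetneq\mathcal S}\ \max_{1\le t\le\ell}\ \frac{\Pr_\rho(X_0\in C,\ X_t\notin C)}{\min\{\rho(C),1-\rho(C)\}}\in(0,1].
$$
The usual conductance is $\Phi\doteq\Phi_1$.

For $\delta\in(0,1]$, let $\Lambda\doteq C_0+\lceil\log(m/(\delta\rho_{\min}))\rceil$, where $\rho_{\min}\doteq\min_s\rho(s)$ and $C_0$ is a large absolute integer. The notation $\tilde O$ hides fixed powers of $\Lambda$.

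**Theorem 4.2.** *There is an absolute constant $c$ such that the following holds. Let $n\doteq\lfloor n_b/\Lambda^c\rfloor\ge1$, let $\ell\ge\ell(n)$ be an integer, and let $D\doteq\lceil\Lambda^c/\Phi_\ell\rceil$. If $H\ge D\ell$, then with probability at least $1-\delta$ there is a set $\mathcal C$ of logged states such that:*

*(a) from every state, $\pi_b$ enters $\mathcal C$ in fewer than $\Lambda^c\ell$ steps with probability at least $1-\delta$;*

*(b) from every state of $\mathcal C$, every state logged in the second half of a trajectory can be reached by concatenating at most $D$ logged sub-trajectories, each with at most $\ell$ transitions.*

*Sketch of proof.* We first find weights on states under which every short path collides with the data a balanced number of times. We then cut some trajectories into blocks and label each path by a block that it meets. Changes of label define a weighted graph on the blocks. This graph inherits the conductance of $P$ and has no very small cut. The remaining trajectories therefore sample all its cuts at once. Finally, a trajectory enters a set about as often as it leaves it, which converts undirected expansion into growth under rollback. See Appendix A.1. ∎

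**Proposition 4.3.** *For every chain and every $\ell$,*
$$\ell/\Phi_\ell\le96\big(\ell+\min\{\sqrt\ell/\Phi,\ t_{\rm mix}\}\big),$$
*where $t_{\rm mix}$ is the total variation mixing time at level $1/4$.*

The proof is in Appendix A.2. On its own, the behavior policy can need $\Phi^{-2}$ steps to cross the environment. With complete data, the distance is $\tilde O(\Phi^{-1})$. The term $\sqrt\ell/\Phi$ interpolates between these two values.

### 4.2 Learning from One Demonstration and Stitched Behaviors

Let the *overlap time* $h_e$ be the first $h$ such that $s^e_h$ is logged in the second half of some trajectory, with $h_e\doteq H$ if there is none. The learner can read $h_e$ off the data.

> **Algorithm 1: Iterated rollback** (step $K$, depth $D$)
>
> 1. Select $s^e_{h_e}$ and set $B_0=\{s^e_{h_e}\}$.
> 2. For $j=1,\dots,D$:
>    - For $k=1,\dots,K$: whenever $s_{i,h}\in B_{j-1}$, $h>k$, and $s_{i,h-k}$ is not yet selected, select it and store the action $a_{i,h-k}$.
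>    - Let $B_j$ be the set of all states selected so far.
> 3. Return the following policy $\hat\pi$. Execute $\pi_b$ until the state is in $B_D$. Take the stored actions until the state is $s^e_{h_e}$. Then replay $a^e_{h_e},a^e_{h_e+1},\dots$, acting arbitrarily if these run out.

**Theorem 4.4.** *Take $\delta=1/H$, and let $n,\ell,D$ be as in Theorem 4.2. For every horizon, reward, initial distribution and expert, Algorithm 1 with $K=\ell$ satisfies*
$$
V^{\pi_e}-\mathbb E[V^{\hat\pi}]\le\mathbb E[h_e]+2D\ell+2=\mathbb E[h_e]+\tilde O\Big(\ell+\min\Big\{\frac{\sqrt\ell}{\Phi},\,t_{\rm mix}\Big\}\Big).
$$

*Proof.* The bound is trivial if $H<D\ell$. Otherwise, compare the return of $\hat\pi$ with that of the demonstration, whose mean is $V^{\pi_e}$. If there is no overlap, the difference is at most $H=h_e$.

Suppose there is an overlap. On the event of Theorem 4.2, part (b) gives $\mathcal C\subseteq B_D$. Outside an event of total probability $2\delta$, the agent therefore enters $B_D$ in fewer than $D\ell$ steps. An action stored at stage $(j,k)$ leads to a state selected at an earlier stage. Hence the agent reaches $s^e_{h_e}$ at some time $t\le2D\ell$.

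By determinism, the agent then collects all rewards of the demonstration except the first $h_e-1$ and the last $(t-h_e)_+$. The exceptional event costs at most $2\delta H=2$. Proposition 4.3 gives the second expression. ∎

To obtain a sample complexity, define the return sum
$$\Gamma\doteq\max_x\sum_{t=0}^{2H}(t+1)\big(P^t(x,x)-1/S\big)_+ .$$

**Corollary 4.5.** *Suppose that $P$ is symmetric and $n_b\ge8\Lambda^c$. With suitable $K$ and $D$,*
$$
V^{\pi_e}-\mathbb E[V^{\hat\pi}]\le\mathbb E[h_e]+\tilde O\bigg(\frac{\Gamma S}{m}+\frac1\Phi\sqrt{1+\frac{\Gamma S}{m}}\bigg).
$$
*If, in addition, $P$ has a constant absolute spectral gap and the demonstration never repeats a state, the entire gap is $\tilde O(1+S/m)$.*

*Sketch of proof.* The second moment method bounds both $\ell(n)$ and $h_e$. See Appendix A.3. ∎

**Remark 4.6.** The bound of Yue et al. (2024) contains the term $SH/(n_e+n_s)$, where $n_s$ counts one-step recoveries. It is vacuous when $n_e+n_s\ll S$. In the expander case of Corollary 4.5, one demonstration and $m=S/\sqrt H$ random transitions give a gap of $\tilde O(\sqrt H)$. These data contain at most a fraction $H^{-1/2}$ of the states. None of our upper bounds depends on $|\mathcal A|$, and no expert action needs to be logged.

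**Remark 4.7.** For the lazy walk on $\mathbb Z_N^d$ with fixed $d\ge4$, we have $\Phi\asymp1/N$. Summing over the eigenvalues $\lambda_k\neq1$ gives $\Gamma\le S^{-1}\sum_k(1-\lambda_k)^{-2}=O(\log N)$. At data density $u=m/S\le1$, the cost of recovery is thus $\tilde O(1/u+N/\sqrt u)$. This is informative at horizons far below the mixing time $N^2$.

## 5 Lower Bounds

We now address two questions. **1)** Can another learner use the same data more efficiently? **2)** Is it necessary to iterate the selection?

**Optimality of the rate.** Both terms of Corollary 4.5 are unavoidable.

**Theorem 5.1.** *Let $8\le N\le H$, let $S=NW$ with $W\ge H^4$, and let $S/H\le m\le S$. There is a family of deterministic MDPs with $S$ states, uniform $\pi_b$ and $\mu$, symmetric $P$, $\Phi\ge1/(4N)$, $\Gamma\le2$, and optimal deterministic experts with $\mathbb E[h_e]=O(S/m)$, such that every learner satisfies*
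$$
V^{\pi_e}-\mathbb E[V^{\hat\pi}]\ge c'\min\Big\{H,\ \frac Sm+N\sqrt{\frac{S}{m\log S}}\Big\}-2
$$
*on some member of the family. Here $c'>0$ is absolute. The learner may know $R$ and $P$ and may use the whole history of the test episode.*

*Sketch of proof.* We arrange the states in a ring of $N$ layers and shuffle the action labels at each state. An untried action then moves at random, and it meets known states about once in $S/m$ steps. Counting paths shows that no mixture of logged and untried actions travels around the ring at a speed above order $\sqrt{(m/S)\log S}$. See Appendix A.4. ∎

**Necessity of iteration.** The next bound holds in every environment with uniform $\rho$.

**Proposition 5.2.** *Let $\mu=\rho$ be uniform. Apply $D$ rollbacks, with any step, starting from all states of the demonstration. An episode that follows $\pi_b$ meets a demonstrated or selected state with probability at most*
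$$\frac{H^2}{S}\sum_{j=0}^{D}\Big(\frac{n_bH^2}{S}\Big)^j .$$

*Proof.* Such a meeting requires a chain consisting of the demonstration, $j\le D$ distinct logged trajectories, and the episode, in which consecutive members intersect. A stationary trajectory meets a given set of at most $H$ states with probability at most $H^2/S$. Reveal the members in order, and sum over the at most $n_b^j$ chains. ∎

Suppose $S\ge8H^2$. A single pass then needs $n_b\ge S^2/(4H^4)$ to succeed with probability $1/2$. If $n_b\le S/(2H^2)$, no depth succeeds with probability above $2H^2/S$. Conversely, in the expander case of Corollary 4.5, $\tilde O(1+S/(\varepsilon H^2))$ trajectories give a gap of $\varepsilon H+\tilde O(1)$. On expanders, the threshold for stitching is therefore $S/H^2$ trajectories, up to logarithms.

## 6 Conclusion and Future Work

In deterministic environments, the value of diverse data is governed by how often trajectories meet. Iterating selection by resultant states exploits these meetings at a nearly optimal rate, well before the data cover the state space.

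The results have limitations. They assume exact state matching, stationary data and an executable behavior policy, so they do not account for generalization by a neural discriminator. Our exponent $c$ runs into the hundreds, which makes the upper bounds asymptotic. The lower bound concerns one demonstration and uses a large action set. Approximate meetings in continuous spaces and mildly stochastic dynamics are natural next steps.

## References

- Alon, N., Grønlund, A., Jørgensen, S. F., and Larsen, K. G. Sublinear time shortest path in expander graphs. arXiv:2307.06113, 2023.
- Broder, A., Karlin, A., Raghavan, P., and Upfal, E. Trading space for time in undirected s-t connectivity. *SIAM J. Comput.*, 1994.
- Burkholder, D., Davis, B., and Gundy, R. Integral inequalities for convex functions of operators on martingales. *Sixth Berkeley Symposium*, 1972.
- Chang, J., Uehara, M., Sreenivas, D., Kidambi, R., and Sun, W. Mitigating covariate shift in imitation learning via offline data with partial coverage. *NeurIPS*, 2021.
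- Chen, Y. and Wang, Y. Note on the trace of random walks on pseudorandom graphs. arXiv:2602.10970, 2026.
- Cideron, G., et al. Get back here: Robust imitation by return-to-distribution planning. arXiv:2305.01400, 2023.
- Fitzsimmons, P. and Salisbury, T. Capacity and energy for multiparameter Markov processes. *Ann. Inst. H. Poincaré*, 1989.
- Frieze, A., Krivelevich, M., Michaeli, P., and Peled, R. On the trace of random walks on random graphs. *Proc. London Math. Soc.*, 2018.
- Fu, J., Kumar, A., Nachum, O., Tucker, G., and Levine, S. D4RL: Datasets for deep data-driven reinforcement learning. arXiv:2004.07219, 2020.
- Hellman, M. A cryptanalytic time-memory trade-off. *IEEE Trans. Inf. Theory*, 1980.
- Hernández-Torres, S., Procaccia, E., and Rosenthal, R. The chemical distance in random interlacements in the low-intensity regime. *Comm. Math. Phys.*, 2023.
- Hernández-Torres, S., Li, X., Procaccia, E., and Shiraishi, D. Rotational invariance of chemical distance in low-intensity random interlacements. arXiv:2612.01051, 2026.
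- Karger, D. Random sampling in cut, flow, and network design problems. *Math. Oper. Res.*, 1999.
- Karger, D. and Stein, C. A new approach to the minimum cut problem. *J. ACM*, 1996.
- Kwok, T. C. and Lau, L. C. Lower bounds on expansions of graph powers. *APPROX*, 2014.
- Li, Z., Xu, T., Qin, Z., Yu, Y., and Luo, Z.-Q. Imitation learning from imperfection: Theoretical justifications and algorithms. *NeurIPS*, 2023.
- Lyons, R., Peres, Y., and Schramm, O. Markov chain intersections and the loop-erased walk. *Ann. Inst. H. Poincaré*, 2003.
- Rajaraman, N., Yang, L., Jiao, J., and Ramchandran, K. Toward the fundamental limits of imitation learning. *NeurIPS*, 2020.
- Rashidinejad, P., Zhu, B., Ma, C., Jiao, J., and Russell, S. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. *NeurIPS*, 2021.
- Ren, J., Hou, Y., and Song, S. NEEDLEWORK: Offline rewriting of robot data with verified local stitches. arXiv:2610.02339, 2026.
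- Salisbury, T. Energy, and intersections of Markov chains. In *Random Discrete Structures*, 1996.
- Yue, S., Liu, J., Hua, X., Ren, J., Lin, S., Zhang, J., and Zhang, Y. How to leverage diverse demonstrations in offline imitation learning. *ICML*, 2024.

## A Detailed Proofs

### A.1 Proof of Theorem 4.2

We use two published facts.

**(F1)** (Burkholder et al., 1972; the dual of Doob's inequality.) Let $a_k\ge0$ be finitely many random variables, and let $\mathcal F_k$ be an increasing or decreasing sequence of $\sigma$-fields. Then $\|\sum_k\mathbb E[a_k\mid\mathcal F_k]\|_p\le p\,\|\sum_ka_k\|_p$ for all $p\ge1$.

**(F2)** (Karger and Stein, 1996.) Consider a weighted undirected graph on $M$ vertices with positive minimum cut. For each integer $\alpha\ge1$, at most $M^{2\alpha}$ cuts have weight at most $\alpha$ times the minimum.

**Conventions.** We call a probability *negligible* if it is at most $e^{-a\Lambda^2}$ for an absolute $a>0$. The constant $C_0$ is chosen last, so $\Lambda$ exceeds every absolute constant that appears. Note that $m,S,1/\delta<e^\Lambda$. A union of $e^{O(\Lambda)}$ negligible events is negligible, and a negligible probability is below $\delta$. By Markov's inequality, a negligible event has negligible conditional probability, outside a negligible set of values of the conditioning variable.

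Set
$$
L\doteq\Lambda^{10}\ell,\qquad U\doteq\Lambda^{26},\qquad\kappa\doteq\Lambda^3U^3,\qquad\gamma\doteq\frac{\Phi_\ell}{\Lambda\kappa^2U^5},\qquad J\doteq\Big\lfloor\frac H{3L}\Big\rfloor .
$$
Choose $c$ so large that the hypotheses give $J\ge1/\gamma$, $D\ge16\Lambda^{11}/\gamma$, and $(\kappa+1)\Lambda^9n\le n_b$.

We divide the data as follows.

- A *window* is a sequence of $L$ consecutive states.
- The first $3JL$ states of each trajectory are cut into $3J$ windows, called *blocks*. The middle $J$ blocks form its *core*.
- A *batch* consists of $n$ independent cores.
- A *group* consists of $\Lambda^9$ batches. It has $M\doteq\Lambda^9nJ$ blocks.

From $\mathcal D_b$ we form disjoint groups $\mathcal G_0,\dots,\mathcal G_\kappa$. The set $\mathcal C$ will consist of their states.

Given weights $w:\mathcal S\to[0,\infty)$, define the weighted number of collisions between two windows by
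$$I(\omega,\beta)\doteq\sum_{s,t}w(\omega_s)\mathbf 1(\omega_s=\beta_t).$$
This is symmetric in $\omega$ and $\beta$. For a group $\mathcal G$ with visit counts $\nu_{\mathcal G}$, put
$$I(\omega,\mathcal G)\doteq\sum_{\beta\in\mathcal G}I(\omega,\beta)=\sum_sw(\omega_s)\nu_{\mathcal G}(\omega_s).$$
We say that $\omega$ is *balanced* with $\mathcal G$ if $1\le I(\omega,\mathcal G)\le U$. Finally, let $\theta(x)\doteq w(x)\,\mathbb E\nu_{\mathcal G}(x)=ML\rho(x)w(x)$.

#### Step 1: Balancing the collisions

**Lemma A.1.** *There is a deterministic choice of $w$ with the following property. Let $\omega$ be a window of the chain from any initial state, independent of a group $\mathcal G$. Except with negligible probability, $\omega$ is balanced with $\mathcal G$ and $\sum_s\theta(\omega_s)\le U$.*

*Proof.* Let $h=JL$. Let $(Y_{i,t})_{i\le n,\,0\le t<h}$ be a batch, with visit counts $\nu$. Since $H\le4h$, a trajectory is covered by four stationary stretches of length at most $h$. Hence a run of $\ell$ states from any $z$ meets the batch with probability at least $1/8$.

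Let $\zeta$ be an independent lifetime with $\Pr(\zeta>s)=(1-\frac1{2\ell})^s$, so that $\Pr(\zeta\ge\ell)\ge1/2$. Put $G(z,x)=\sum_{s\ge0}\Pr(\zeta>s)P^s(z,x)$. For $x$ in the batch, let $e(x)$ be the probability, given the batch, that a run from $x$ avoids it at all times $1\le s<\zeta$.

Decompose according to the last visit. Given the batch, a run from $z$ meets it before time $\zeta$ with probability
$$\sum_{i,t}a_{i,t},\qquad a_{i,t}\doteq G(z,Y_{i,t})\,\frac{e(Y_{i,t})}{\nu(Y_{i,t})}.$$
This sum is at most $1$ and has mean at least $1/16$.

Define $w_t(x)=\mathbb E[e(x)/\nu(x)\mid Y_{i,t}=x]$, which depends on neither $i$ nor $z$. In lexicographic order, the $Y_{i,t}$ form a time-inhomogeneous Markov chain. Conditioning $a_{i,t}$ first on the past and then on the future, both including $Y_{i,t}$, therefore yields $\mathbb E[a_{i,t}\mid Y_{i,t}]$. Two applications of (F1) give
$$\Big\|\sum_{i,t}G(z,Y_{i,t})\,w_t(Y_{i,t})\Big\|_p\le p^2. \tag{1}$$

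Let $\bar w=\frac1h\sum_tw_t$ and $\Psi(z)=\sum_xG(z,x)\bar w(x)\nu(x)$. By stationarity, $\mathbb E\Psi(z)=\mathbb E\sum_{i,t} a_{i,t}\ge1/16$. Extend the cores to two-sided stationary chains. Then
$$\Psi(z)\le\frac1h\sum_{|j|<h}\ \sum_{i,t}G(z,Y_{i,t+j})\,w_t(Y_{i,t+j}).$$
Each inner sum has the law of the sum in (1). So $\|\Psi(z)\|_p\le2p^2$.

Now consider $\Xi=\sum_{s<\zeta}\bar w(X_s)\nu(X_s)$ for a run from $z$. Given the batch, its mean is $\Psi(z)$. Ordering the times in $\Xi^p$ and using the Markov property bounds its conditional $p$-th moment by $p!\max_x\Psi(x)^p$. For integers $p\ge\Lambda$, we obtain
$$\|\Xi\|_p\le p\cdot S^{1/p}\cdot2p^2\le6p^3. \tag{2}$$

Set $w=32\bar w$. By (2) with $p=\Lambda$ and the Paley–Zygmund inequality, $\Pr(\Xi\ge1/32)\ge2\Lambda^{-7}$. Also, $\Pr(\zeta>\Lambda\ell)\le e^{-\Lambda/2}\le\Lambda^{-7}$. Thus a run of $\Lambda\ell$ states, from any start, has collision weight at least $1$ with an independent batch with probability at least $\Lambda^{-7}$. Split $\omega$ into $\Lambda^9$ such runs, and pair each with its own batch of $\mathcal G$. This gives $\Pr(I(\omega,\mathcal G)<1)\le e^{-\Lambda^2}$.

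For the upper bound, use (2) and $\Pr(\zeta\ge\ell)\ge1/2$. The collision weight between a run of $\ell$ states and a batch has $p$-norm at most $384p^3$. Summing over $\Lambda^{10}$ runs and $\Lambda^9$ batches, with $p=\Lambda^2$, gives $\|I(\omega,\mathcal G)\|_p\le384\Lambda^{25}\le U/3$. The same bound holds for $\sum_s\theta(\omega_s)=\mathbb E[I(\omega,\mathcal G)\mid\omega]$. Markov's inequality completes the proof. ∎

#### Step 2: A graph on the reference blocks

Call the blocks $\beta_1,\dots,\beta_M$ of $\mathcal G_0$ the *reference blocks*. Discarding a negligible event, we fix $\mathcal G_0$ so that each of the following fails with negligible conditional probability:

- a fresh stationary window is balanced with $\mathcal G_0$;
- every reference block is balanced with a fresh group.

For a window $\omega$, put $f_j(\omega)=I(\omega,\beta_j)/I(\omega,\mathcal G_0)$, or $1/M$ if the denominator vanishes. For $A\subseteq[M]$, put $f_A=\sum_{j\in A}f_j$. Write $X^r=(X_r,\dots,X_{r+L-1})$ and define
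$$
\Delta_A(r)\doteq\frac1{2L}\sum_{k=L}^{3L-1}\Big[f_A(X^r)\big(1-f_A(X^{r+k})\big)+\big(1-f_A(X^r)\big)f_A(X^{r+k})\Big].
$$
For a stationary run, let $q(A)=\mathbb Ef_A(X^0)$ and $\operatorname{cut}(A)=\mathbb E\Delta_A(0)$.

To interpret these quantities, give each window $\omega$ an independent random label with law $(f_j(\omega))_j$. Then $\operatorname{cut}(A)$ is the probability that exactly one of the labels of $X^0$ and $X^k$ lies in $A$, for $k$ uniform in $[L,3L)$. In particular, it is the cut function of a weighted undirected graph on $[M]$.

**Lemma A.2.** *For every nonempty proper subset $A$ of $[M]$,*
$$\operatorname{cut}(A)\ge\frac{\Phi_\ell\min\{|A|,M-|A|\}}{12UM}\qquad\text{and}\qquad\operatorname{cut}(A)\ge\frac1{32U^2M}.$$

*Proof.* Take a fresh group $\mathcal G$. With probability at least $1/2$, all its blocks are balanced with $\mathcal G_0$ and $\beta_j$ is balanced with $\mathcal G$. On this event, $\sum_{\beta\in\mathcal G}f_j(\beta)\ge1/U$. Hence
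$$q(\{j\})\ge\frac1{2UM}. \tag{3}$$

Let $\chi_r$ indicate that the label of $X^r$ lies in $A$. Let $F(x)=\Pr(\chi_0=1\mid X_0=x)$ and $C=\{F>1/2\}$. For $k\ge L$, the Markov property gives
$$\epsilon_k\doteq\Pr(\chi_0\ne\chi_k)=\mathbb E|\chi_0-F(X_k)|\ge\tfrac12\Pr\big(\chi_0\ne\mathbf 1_C(X_k)\big).$$
Averaging over $k\in[L,3L)$ shows that $|\rho(C)-q(A)|\le2\operatorname{cut}(A)$.

For $t\le L$, stationarity and the triangle inequality give
$$2\Pr(X_0\in C,X_t\notin C)=\Pr\big(\mathbf 1_C(X_k)\ne\mathbf 1_C(X_{k+t})\big)\le2\epsilon_k+2\epsilon_{k+t}.$$
The average of the right side over $k\in[L,2L)$ is at most $8\operatorname{cut}(A)$. Thus $\Phi_\ell\min\{\rho(C),1-\rho(C)\}\le4\operatorname{cut}(A)$, and so
$$\Phi_\ell\min\{q(A),1-q(A)\}\le6\operatorname{cut}(A). \tag{4}$$
The first claim follows from (3) and (4).

For the second claim, assume by symmetry that $q(A)\le1/2$, and pick $j\in A$. In each of the $M/J$ cores of a fresh group $\mathcal G$, choose $J'=\lfloor J/3\rfloor$ windows. The first starts at the beginning of the core, and the gaps between starting times are independent and uniform in $[L,3L)$. These windows are disjoint and lie within the core.

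Let $\Sigma\le M$ be the sum of $f_j$ over all chosen windows. By (3), $\mathbb E\Sigma\ge1/(8U)$. Except with negligible probability, $\Sigma\le I(\beta_j,\mathcal G)\le U$. So some chosen window receives the label $j$ with probability at least
$$\mathbb E[1-e^{-\Sigma}]\ge\frac{\mathbb E[\Sigma\,\mathbf 1(\Sigma\le U)]}{2U}\ge\frac1{32U^2}.$$

If this happens, then in some core either the first label lies in $A$ or two successive labels lie on different sides of the cut. By (4) and $J\ge9/\Phi_\ell$, the probability of that is at most
$$\frac MJ\big(q(A)+J'\operatorname{cut}(A)\big)\le M\operatorname{cut}(A).$$
Comparing the two bounds proves the claim. ∎

#### Step 3: The data sample every cut

Let $\beta$ be a block of one of $\mathcal G_1,\dots,\mathcal G_\kappa$, starting at time $t_\beta$ of a trajectory $Y$. Evaluating $\Delta_A$ along $Y$, put
$$Z_\beta(A)\doteq\frac1{2L}\sum_{r=t_\beta}^{t_\beta+2L-1}\Delta_A(r)\in[0,1].$$
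This depends only on $\beta$ and the five blocks that follow it.

**Lemma A.3.** *Except with negligible probability, every $A\subseteq[M]$ satisfies*
$$\sum_\beta Z_\beta(A)\ge\frac{\kappa\,\Phi_\ell}{384U^2}\min\{|A|,M-|A|\}.$$

*Proof.* Fix a nonempty proper subset $A$, and let $\psi(x)=\frac1{2L}\sum_{r=1}^L\mathbb E[\Delta_A(r)\mid X_0=x]$. For each time $t$ of $\beta$, the Markov property gives $\psi(Y_t)\le\mathbb E[Z_\beta\mid Y_{\le t}]$. Define
$$Q_\beta\doteq\frac1U\sum_{t=t_\beta}^{t_\beta+L-1}\theta(Y_t)\,\psi(Y_t)\,\mathbf 1\Big(\sum_{t'=t_\beta}^{t}\theta(Y_{t'})\le U\Big).$$
The coefficients of the $\psi(Y_t)$ are adapted and sum to at most $1$. Therefore $Q_\beta\in[0,1]$ and $\mathbb E[Q_\beta\mid Y_{\le t_\beta}]\le\mathbb E[Z_\beta\mid Y_{\le t_\beta}]$.

For $Q,Z\in[0,1]$, we have
$$e^{Q/8-Z/2}\le\tfrac12\big(e^{Q/4}+e^{-Z}\big)\le1+0.15\,Q-0.3\,Z.$$
Split the blocks into six classes by their position modulo $6$. Within each class, the running product of the factors $e^{Q_\beta/8-Z_\beta/2}$ is a supermartingale. Hence, for $y>0$, with probability at least $1-6e^{-y}$,
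$$\sum_\beta Z_\beta\ge\frac14\sum_\beta Q_\beta-12y. \tag{5}$$

Take $y=\kappa M\operatorname{cut}(A)/(384U)$. If $\operatorname{cut}(A)$ is at least $\alpha$ times the minimum cut, Lemma A.2 gives $y\ge\alpha\Lambda^2$. By (F2), inequality (5) holds for all $A$ at once, except with probability at most $\sum_{\alpha\ge1}6M^{2\alpha+2}e^{-\alpha\Lambda^2}$. This is negligible.

It remains to bound $\sum_\beta Q_\beta$ from below. By Lemma A.1, two properties hold outside a negligible event that does not depend on $A$. First, all the indicators in the $Q_\beta$ equal $1$. Second, given any one of the groups $\mathcal G_k$, a fresh stationary window is balanced with it except with negligible probability.

Then, for $1\le k\le\kappa$, with expectation over a fresh stationary run,
$$
\sum_{\beta\in\mathcal G_k}Q_\beta=\frac{ML}U\sum_x\rho(x)w(x)\nu_{\mathcal G_k}(x)\psi(x)=\frac M{2U}\,\mathbb E\big[I(X^0,\mathcal G_k)\,\Delta_A(L)\big]\ge\frac{M\operatorname{cut}(A)}{4U}.
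$$
The second equality shifts the $r$-th term of $\psi$ forward by $L-r$ steps. The inequality holds because a negligible probability is below $\operatorname{cut}(A)/2$, by Lemma A.2.

Now (5) gives $\sum_\beta Z_\beta\ge\kappa M\operatorname{cut}(A)/(32U)$. The first bound of Lemma A.2 completes the proof. ∎

#### Step 4: From cuts to directed growth

The first thirds of the trajectories of a group have the law of a group, and so do the last thirds. By Lemma A.1, we may assume that every window of $\mathcal D_b$ is balanced with each of the three thirds of every group to which its trajectory does not belong. We also assume the conclusion of Lemma A.3. The rest of the proof of (b) is deterministic.

From now on, we count all $3J$ blocks of the trajectories in the $\kappa+1$ groups. Each block has total collision weight at most $U'\doteq3\kappa U$ with the blocks of the other groups' trajectories.

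Fix $B\subseteq\mathcal S$. Call a block *inside* if all its states lie in $B$, *outside* if none does, and *split* otherwise. A *gain* is a block that is not inside and is followed by a block that is not outside. Let $v_{\rm in}$, $v_{\rm out}$ and $g$ count the inside blocks, the outside blocks and the gains. Put $v=\min\{v_{\rm in},v_{\rm out}\}$.

**Lemma A.4.** *For every $B$, we have $g\ge\gamma v$.*

*Proof.* Call a pair of consecutive blocks *mixed* unless both are inside or both are outside. Let $b$ count the mixed pairs that lie within positions $J+1,\dots,2J+5$ of their trajectories. Every split core block begins such a pair, so there are at most $b$ split core blocks.

*Mixed pairs produce gains.* Assign the ranks $0,1,2$ to outside, split and inside blocks. A mixed pair either begins with a gain or strictly decreases in rank. Every increase in rank begins with a gain. So a trajectory with $g'$ gains has at most $2g'+2$ decreases, and hence at most $5g'$ mixed pairs if $g'\ge1$.

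A trajectory without gains consists of inside blocks, then at most one split block, then outside blocks. It has at most two mixed pairs. If it contributes to $b$, it has at least $J/2$ inside blocks and at least $J/2$ outside blocks. Therefore
$$b\le5g+4v/J. \tag{6}$$

*Cuts produce mixed pairs.* Let $A$ index the reference blocks that are not outside. For each term $Z_\beta(A)$, consider the six blocks on which it depends. There are three cases.

- All six are inside. Then $f_A=1$ on each of their windows, so $Z_\beta(A)=0$.
- All six are outside. Then their windows meet no inside block. Since $f_j(\omega)\le I(\omega,\beta_j)$, the term is at most twice the collision weight between these six blocks and the split reference blocks. Such terms sum to at most $12U'b$.
- The six blocks contain a mixed pair. This happens for at most $5b$ terms.

Thus $\sum_\beta Z_\beta(A)\le17U'b$. Lemma A.3 now gives, for an absolute $C_1$,
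$$\min\{|A|,M-|A|\}\le C_1U^3b/\Phi_\ell. \tag{7}$$

*Reference blocks control all blocks.* Consider an inside block whose trajectory is not in group $0$. It has collision weight at least $1$ with $\mathcal G_0$, and all of this weight falls on $A$. So there are at most $U'|A|$ such blocks.

In particular, at most $U'|A|+b$ blocks of $\mathcal G_1$ are not outside. The same argument with $\mathcal G_1$ in place of $\mathcal G_0$ shows that the trajectories of group $0$ have at most $U'(U'|A|+b)$ inside blocks. Hence $v_{\rm in}\le2U'^2(|A|+b)$.

At most $M-|A|+b$ reference blocks are not inside. Applying the argument to the complement of $B$ therefore gives $v_{\rm out}\le2U'^2(M-|A|+2b)$.

Together with (7), these bounds give $v\le C_2\kappa^2U^5b/\Phi_\ell$ for an absolute $C_2$. Thus $b\ge10\gamma v$. Since $1/J\le\gamma$, inequality (6) yields $g\ge\gamma v$. ∎

#### Step 5: Conclusion

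Let $z'\in\mathcal C$. Put $B_0=\{z'\}$, and obtain $B_{k+1}$ by adding to $B_k$ the states of one rollback with step $2L$. Every gain for $B_k$ is inside for $B_{k+1}$. Moreover, a core block contains $z'$, and the block before it is inside for $B_1$.

While $v_{\rm in}\le v_{\rm out}$, Lemma A.4 multiplies $v_{\rm in}$ by at least $1+\gamma$ in each round. There are fewer than $e^\Lambda$ blocks, so this phase lasts at most $\lceil2\Lambda/\gamma\rceil$ rounds.

Afterwards, $v=v_{\rm out}$ in every round. Let $v'$ count the blocks that are not inside and have a successor. Each of them is a gain or is followed by an outside block. So $v'\le g+v_{\rm out}\le2g/\gamma$. Thus $v'$ shrinks by a factor $1-\gamma/2$ in each round, and it vanishes within $\lceil2\Lambda/\gamma\rceil$ further rounds. Altogether, $\mathcal C\subseteq B_k$ for some $k\le7\Lambda/\gamma$.

Now let $z$ be logged in the second half of any trajectory of $\mathcal D_b$. The window ending at that visit is balanced with $\mathcal G_0$ or $\mathcal G_1$, so it contains some $z'\in\mathcal C$. Hence every state of $\mathcal C$ reaches $z$ through at most $8\Lambda/\gamma$ logged sub-trajectories of length at most $2L$. Cutting them into pieces of length at most $\ell$ gives at most $16\Lambda^{11}/\gamma\le D$ pieces. This proves (b).

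A window that is balanced with $\mathcal G_0$ meets $\mathcal C$. Part (a) therefore follows from Lemma A.1, Markov's inequality, and a union bound over initial states. ∎

### A.2 Proof of Proposition 4.3

Fix a nonempty proper subset $C$. Let $f=\mathbf 1_C$ and $\sigma=\min\{\rho(C),1-\rho(C)\}$. For a stationary run, put
$$\epsilon=\max_{t\le\ell}\mathbb E|f(X_0)-f(X_t)|=2\max_{t\le\ell}\Pr(X_0\in C,X_t\notin C).$$
Let $g=\frac1\ell\sum_{t=0}^{\ell-1}P^tf$. Then $\mathbb E_\rho|g-f|\le\epsilon$, and
$$\mathbb E\big(g(X_1)-g(X_0)\big)^2=2\langle g,g-Pg\rangle_\rho=\tfrac2\ell\langle g,f-P^\ell f\rangle_\rho\le2\epsilon/\ell .$$

Let $\bar g$ be $g$ clipped to $[1/3,2/3]$. If $\bar g(X_0)\ne\bar g(X_1)$, then either $g(X_0)\in[1/6,5/6]$ or $|g(X_1)-g(X_0)|\ge1/6$. The first event has probability at most $6\epsilon$. Using Cauchy–Schwarz on the first event and $|x|\le6x^2$ on the second, we get
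$$\mathbb E|\bar g(X_1)-\bar g(X_0)|\le\sqrt{6\epsilon\cdot2\epsilon/\ell}+12\epsilon/\ell\le16\epsilon/\sqrt\ell .$$

For $y\in[1/3,2/3]$, the set $\{g>y\}$ differs from $C$ by mass at most $3\epsilon$. Integrating over $y$ shows that the left side is at least $\frac23\Phi(\sigma-3\epsilon)$. So either $\epsilon\ge\sigma/6$ or $\epsilon\ge\sqrt\ell\,\Phi\sigma/48$. Hence $\Phi_\ell\ge\min\{1,\sqrt\ell\,\Phi\}/96$.

For the mixing bound, note that $t\mapsto\Pr(X_0\in C,X_t\notin C)$ is subadditive and is at least $\sigma/4$ at $t=t_{\rm mix}$. Hence $\Phi_\ell\ge1/(4\lceil t_{\rm mix}/\ell\rceil)$. ∎

### A.3 Proof of Corollary 4.5

Here $\rho$ is uniform and $n\ge8$. Take $\ell=\lceil8\Gamma S/(nH)\rceil$. If $\ell>H$, the claim is trivial, so assume $\ell\le H$.

Fix the start of a run of $\ell$ states. Let $I_i$ count the pairs of times at which this run and the $i$-th trajectory are in the same state. Given the run, the $I_i$ are independent, each with mean $a=\ell H/S$. By symmetry of $P$,
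$$\mathbb E[P^k(X_s,X_{s+r})\mid X_s]=P^{r+k}(X_s,X_s).$$
Therefore
$$\mathbb EI_i^2\le\frac{4H}S\sum_{s<\ell}\mathbb E\sum_{r<\ell,\ k<H}P^{r+k}(X_s,X_s)\le4a(\Gamma+a).$$
By Cauchy–Schwarz, the run meets one of $n$ trajectories with probability at least $(1+4/n+4\Gamma/(na))^{-1}\ge1/2$. Thus $\ell\ge\ell(n)$, and Theorem 4.4 gives the first claim.

Now let the absolute spectral gap be $\lambda$. Then $\Gamma\le\lambda^{-2}$ and $\Phi\ge\lambda/2$. Condition on the demonstration, and count the visits made by the second half of one trajectory to its first $k$ states. This count has mean $a'\ge kH/(2S)$ and variance at most $2a'/\lambda$. It is therefore positive with probability at least $\frac12\min\{1,\lambda a'/2\}$. Hence
$$\Pr(h_e>k)\le e^{-n_b/2}+e^{-\lambda km/(8S)}.$$
Summing over $0\le k<H$ gives $\mathbb E[h_e]\le2+8S/(\lambda m)$, which proves the second claim. ∎

### A.4 Proof of Theorem 5.1

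Write $u=m/S\in[1/H,1]$, so that $uW\ge H^3$.

**Construction.** The states are pairs $(z,v)\in\mathbb Z_N\times[W]$, and we call $z$ the layer. The kernel $P_0$ adds a uniform increment from $\{-1,0,1\}$ to $z$ and resamples $v$ uniformly. Let $P(s,s')=(1-\epsilon)P_0(s,s')+\epsilon/S$ for a small rational $\epsilon>0$.

Choose $|\mathcal A|$ so that all numbers $|\mathcal A|P(s,s')$ are integers. Independently for each $s$, draw $T(s,\cdot)$ uniformly among the maps that send exactly $|\mathcal A|P(s,s')$ actions to each $s'$. The uniform policy has kernel $P$ in every such MDP.

The reward is $1$ on $E=\{(0,v):v\le H\}$ and $0$ elsewhere. From outside $E$, the expert moves to $(0,1)$. Inside $E$, it cycles through all $H$ states. Its action at each state is drawn once, uniformly among those with the required successor. This expert is optimal and earns at least $H-1$. It suffices to bound the gap averaged over this random instance.

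At most $m+2H$ state-action pairs are ever revealed. Take $\epsilon$ small and then $|\mathcal A|$ large. Uniformly over learners, the experiment is then arbitrarily close in total variation to the following one:

- the logged state sequences are independent stationary runs of $P_0$;
- during the test episode, a state-action pair whose successor has not been seen yields an independent *draw* from $P_0(s,\cdot)$.

We use this description only until the agent first reaches $E\cup\{s_1^e\}$. The constants below leave room for the approximation error.

**Parameters of the family.** All entries of $P$ are at most $1/W$, so $\Gamma\le2$.

Let $C$ have mass at most $1/2$ and occupy a fraction $a_z$ of layer $z$. Under $P_0$,
$$\Pr(X_0\in C,X_1\notin C)\ge\frac1{3N}\sum_z\big[a_z(1-a_z)+|a_z-a_{z+1}|\big].$$
If all $a_z\le3/4$, the first terms sum to at least $N\rho(C)/4$. Otherwise, the second terms sum to at least $1/2$. In both cases the right side is at least $\rho(C)/(3N)$. So $\Phi\ge1/(4N)$ for $\epsilon\le1/4$.

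The number of logged visits to a layer has mean $uW$ and variance at most $HuW$. By Chebyshev's inequality, with probability at least $1-1/H$,
$$\text{every layer has at most }2uW\text{ logged visits.} \tag{8}$$
Similarly, the second halves visit layer $0$ at least $uW/4$ times, except with probability $8/H^2$. The $v$-coordinates of these visits are independent and uniform. Hence $\Pr(h_e>k+1)\le8/H^2+e^{-uk/4}$, and $\mathbb E[h_e]=O(1/u)$.

**The first term.** Call a state *known* if it is logged, lies in $E\cup\{s_1^e\}$, or was visited earlier in the episode. Call a draw a *contact* if it lands on a known state. Under (8), each layer has at most $3uW$ known states. So the initial state is known with probability at most $3u$, and each draw is a contact with conditional probability at most $3u$.

Let $t_1=\lfloor1/(12u)\rfloor$. With probability at least $5/8$, the agent meets no known state in its first $t_1$ steps and so earns nothing in them. The gap is therefore at least $t_1/2-1$.

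**Logged paths are slow.** Define the displacement of a path as the sum of its layer increments. Fix a path with $t\le H$ transitions of $P_0$ and distinct states. If all its transitions are logged, choose an occurrence of each, and merge occurrences that are consecutive in the data. This splits the path into some number $k$ of pieces. The pieces occupy disjoint positions in the data, because the states are distinct.

A placement of the pieces prescribes $t+k$ of the $v$-coordinates and $t$ increments. These take the prescribed values with probability $W^{-t-k}3^{-t}$. Each piece is placed in one of two ways:

- It opens a new trajectory. There are at most $m$ positions, and the required layer contributes an independent factor $1/N$. The total weight is at most $uW$.
- It lies in a trajectory already used. There are at most $H^2\le uW$ positions.

Thus all transitions of the path are logged with probability at most
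$$(3W)^{-t}\sum_{k}\binom{t-1}{k-1}(2u)^k\le(3W)^{-t}e^{2ut}.$$

Sum over paths and apply Hoeffding's inequality to the increments. The expected number of such logged paths with absolute displacement at least $y$ is at most $2Se^{2ut-y^2/(2t)}$. So, except with probability $2H/S^2$, every path of $t\le H$ logged transitions with distinct states has absolute displacement at most
$$2t\sqrt u+\sqrt{6t\log S}. \tag{9}$$
By Hoeffding's inequality again, except with probability $2H^2/S^3$, the bound (9) also holds for every run of $t$ consecutive draws of the episode.

**The second term.** Let $t_2=\min\{H,\lfloor c_1N/\sqrt{u\log S}\rfloor\}$ for a small absolute $c_1>0$. If $t_2<1/u$, the first term already proves the theorem. So assume $t_2\ge1/u$.

With probability at least $1/4$, the initial layer is at cyclic distance at least $N/8$ from both layer $0$ and the layer of $s^e_1$. Let $k$ now denote the number of contacts in the first $t_2$ steps. Under (8), Markov's inequality gives $k\le300ut_2$ with probability at least $0.99$. These two events, together with (8) and both forms of (9), hold with probability above $1/10$.

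Suppose that they hold and that the agent reaches $E\cup\{s_1^e\}$ within $t_2$ steps. Erase the loops from its route up to the first such time. Each remaining transition is logged or was revealed by a draw. Number the draws in chronological order. Split the erased route into maximal runs of logged transitions and maximal runs of consecutively numbered draws.

Consider a run of draws that ends with draw $i$ before the route ends. Either $i$ is a contact, or it found a new state $x$. In the latter case, the route leaves $x$ by some draw $i'>i+1$. Then draw $i'-1$ is a contact, since otherwise draw $i'$ would start at the new state found by draw $i'-1$, which is not $x$. Each contact accounts for at most two such endings. So there are at most $2k+1$ runs of draws, and at most $4k+3$ runs in all.

By (9) and Cauchy–Schwarz, the absolute displacement of the route is at most
$$2t_2\sqrt u+\sqrt{6(4k+3)\,t_2\log S}\le C_3\,t_2\sqrt{u\log S}$$
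for an absolute $C_3$. This is below $N/8$ when $c_1$ is small, a contradiction.

Hence, with probability at least $1/10$, the agent earns nothing in its first $t_2$ steps. The gap is at least $t_2/10-1$. Combining this with the bound $t_1/2-1$ proves the theorem. ∎
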